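# The Price of Interaction Screening: Sharp Oracle Constants under Misspecification with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction pursuit (IP) searches for interactions among $p$ covariates at a cost linear in $p$. When the model is exact and the marginal signals are strong enough, it satisfies the same oracle inequalities as a search over all pairs. We determine how far this extends to approximate models, for i.i.d. symmetric covariates with a density and finite moments. The benchmark is the best model with $s$ terms of fixed order at most $d$. An iterated IP that examines $r<d$ new variables at a time has squared prediction error within a factor $\{1+o(1)\}4s/K_r$ of the benchmark as $s\to\infty$, up to an arbitrarily small additive term. Here $K_r=(1+\nu)^{r+1}-\nu^{r+1}-1$, and $\nu$ is the variance of a squared standardized covariate. For Gaussian covariates and linear cost, the factor is $s$.

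We construct responses that are independent of every $r$ covariates and show that this factor is optimal, including its constant, in two classes of procedures. These are stepwise screens of order $r$ with $o(p/s)$ steps and any sample size, and statistical query algorithms of cost below $p^{r+1}/\mathrm{poly}(s)$. The same holds for a finer bound that separates misspecification of the mean from heteroscedasticity. Any algorithm with sparse output that improves the heteroscedastic term also solves noisy parity of order $r+1$ at comparable cost.

*Running title*: The Price of Interaction Screening

## 1 Introduction

Genetic studies often look for interactions among so many variables that examining every pair is expensive (Cordell, 2009). A common remedy is to shorten the list of variables first and to form interactions only among those retained. Sparse interaction models are rarely exact in such applications: the response may be recorded on the wrong scale, or its variance may depend on the covariates. It is therefore useful to know how much is lost by screening when the model is slightly wrong.

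There is a large literature on screening, beginning with sure independence screening (SIS; Fan and Lv, 2008). Hao and Zhang (2014) screen interactions under a heredity assumption. Without heredity, one can exploit the fact that an interaction variable changes the conditional distribution of the response, and in particular its variance. This idea appears in Paré et al. (2010), Jiang and Liu (2014), Kong et al. (2017) and Shanmugam et al. (2017). Andoni et al. (2014) use correlations with squared residuals to learn exactly sparse polynomials under random noise.

The IP method of Fan, Kong, Li and Lv (2016), hereafter FKLL, ranks variables by $\mathrm{corr}(X_j^2,Y^2)$. Their Theorem 2 gives the same prediction and estimation bounds with and without screening. It assumes, among other conditions, an exact model, errors independent of the covariates, and a marginal signal condition.

To study departures from the first two assumptions, we let the response $Y$ be arbitrary and compare it with the class $\mathcal F$ of interaction models

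$$
f(\mathbf x)=\gamma_\emptyset+\sum_{1\le |S|\le d}\gamma_SX_S,\qquad X_S=\prod_{j\in S}X_j, \tag{1}
$$

having at most $s$ nonconstant terms. The case $d=2$ is the model of FKLL. Write $\|\cdot\|$ for the $L_2$ norm. A procedure has *oracle constant* $\Lambda$ at accuracy $\alpha$ if, for every admissible response, with probability at least $2/3$,

$$
\|Y-\hat f\|\le \Lambda^{1/2}\min_{f\in\mathcal F}\|Y-f\|+\alpha. \tag{2}
$$

For independent standardized covariates the monomials are orthonormal. Estimating all $O(p^d)$ coefficients and keeping the $s$ largest then gives $\Lambda=1$.

We make three contributions, all for i.i.d. symmetric covariates with a density and finite moments, fixed $d$, and large $s$.

First, we prove an oracle inequality for an iterated IP whose cost scales as $p^r$. Its oracle constant is asymptotically $4s/K_r$.

Second, we construct responses showing that neither stepwise screens of order $r$ with $o(p/s)$ steps nor statistical query algorithms of cost below $p^{r+1}/\mathrm{poly}(s)$ can have a smaller constant. Within these classes, squared correlations are therefore as robust in the worst case as any other measure of dependence, to first order.

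Third, we obtain the sharp joint effect of misspecification of the mean and heteroscedasticity in the same classes. For the heteroscedastic term we also give a reduction from noisy parity.

The closest lower bounds come from learning theory. Joshi, Misiakiewicz and Srebro (2024) characterize the statistical query exponent of a given sparse regression law. Our query bound is their argument with explicit constants. Diakonikolas et al. (2025) relate robust learning of multi-index models with finitely many labels to whether label noise can conceal low-order moments. We follow the same general principle. What is new here is the asymptotically smallest perturbation that conceals a sparse interaction model, together with a procedure that tolerates every smaller one. We know of no earlier sharp oracle constant for interaction screening.

Section 2 presents the procedure and its oracle inequality. Section 3 gives the construction and the lower bounds, and Section 4 discusses their scope. All proofs are in the Appendices.

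## 2 Interaction screening under misspecification

Fix integers $1\le r<d$. We work under the following conditions.

**Condition 1.** The covariates $X_1,\dots,X_p$ are i.i.d. and symmetric about zero. They have unit variance, a density, and finite moments of all orders.

**Condition 2.** $E(Y^4)\le c_0$ for a constant $c_0>0$.

Condition 1 covers Gaussian covariates and every standardized symmetric density with the tails allowed by FKLL. Condition 2 is also assumed by them, and it defines the admissible responses in (2). Put

$$
\nu=\mathrm{var}(X_1^2),\qquad K_r=\sum_{j=1}^r\binom{r+1}{j}\nu^j,\qquad \theta=(K_r/s)^{1/2}.
$$

The letters $C,c$ denote positive constants depending only on $d$, $c_0$ and the law of $X_1$. We write $\|\cdot\|_m$ for the $L_m$ norm and $\mathbf x_U=(X_j)_{j\in U}$.

### 2.1 An iterated screening procedure

An example shows the size of the difficulty. Let the covariates be Gaussian, let $\mathbf u$ and $\mathbf v$ be two disjoint groups of $s$ covariates, and put

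$$
f=\frac{\mathbf u^T\mathbf v}{\sqrt s},\qquad Y=\sqrt s\,\frac{\mathbf u^T\mathbf v}{|\mathbf u|\,|\mathbf v|}. \tag{3}
$$

By rotation invariance, $Y$ is independent of $\mathbf u$ and is independent of $\mathbf v$. Hence it is independent of every single covariate. It is also independent of the pair of lengths, and $EY^2=1$, so

$$
\|Y-f\|^2=E(1-|\mathbf u||\mathbf v|/s)^2=2\,\mathrm{var}(|\mathbf u|)/s\sim 1/s .
$$

Thus a perturbation with the variance of one interaction term hides all $s$ terms. Adding independent noise to $Y$ leaves them hidden.

The next proposition is the reason that a smaller perturbation cannot do this. Let $H_U=\prod_{j\in U}(X_j^2-1)$.

**Proposition 1.** *Assume Condition 1. Let $T\subset\{1,\dots,p\}$, and let $g=\sum\gamma_SX_S$ be a nonzero member of $\mathcal F$ all of whose terms satisfy $|S\setminus T|>r$. For $U$ disjoint from $T$ with $1\le|U|\le r$, define*

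$$
I_U=\|g\|^{-2}\sum_{S\supset U}\gamma_S^2,\qquad t^2=\sum_U\nu^{|U|}I_U^2,\qquad H=t^{-1}\sum_UI_UH_U .
$$

*Then $EH=0$, $\|H\|=1$, and*

$$
E(Hg^2)=t\|g\|^2,\qquad t\ge\theta,\qquad \|Hg\|\le(1+Ct^{1/2})\|g\|. \tag{4}
$$

The identity in (4) extends Proposition 1 of FKLL. The two inequalities show that the squared correlations carry an aggregate signal of size at least $\theta\|g\|^2$, and they control how fast a perturbation can cancel it.

This suggests the following version of the iterative IP proposed in Section 5 of FKLL. We call it $\mathrm{IP}_r$. Given $\alpha\in(0,1)$, let $\tau=c\alpha^2/s$ with $c$ small. Let $P_T$ be the orthogonal projection onto the span of $\{X_S:S\subset T,\ |S|\le d\}$. Start with $T=\emptyset$ and repeat the following steps $ds+1$ times.

1. Estimate the coefficients of $P_TY$ to obtain $\tilde f$ in this span with $\|\tilde f-P_TY\|\le\tau$. Put $R=Y-\tilde f$.
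2. Estimate $E(YX_S)$ to accuracy $\tau$ for every $S$ with $|S|\le d$ and $1\le|S\setminus T|\le r$.
3. Estimate $E\{H_U\min(R^2,M^2)\}$ to accuracy $\tau$ for every $U$ disjoint from $T$ with $1\le|U|\le r$, and every $M=2^j\in[\tau,2/\tau]$, $j\in\mathbb Z$.
4. Add to $T$ the variables of every set $S$ or $U$ having an estimate larger than $2\tau$ in magnitude.

Finally, repeat Step 1 and obtain $\hat f$ by keeping the intercept and the $s$ coefficients of largest magnitude.

### 2.2 Oracle inequality

For $f\in\mathcal F$, let $e=Y-f$ and define

$$
\Delta=\|e\|,\qquad \delta=\|E(e\mid\mathbf x)\|,\qquad \eta=[\mathrm{var}\{E(e^2\mid\mathbf x)\}]^{1/2}.
$$

These measure the total error, the misspecification of the mean, and the heteroscedasticity. An exact model with independent errors has $\delta=\eta=0$. Let

$$
\rho(\delta,\eta)=\frac{\delta+(\delta^2+\theta\eta)^{1/2}}{\theta},
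$$

which is the larger root of $\theta\rho^2=2\delta\rho+\eta$.

A *statistical query* of tolerance $\kappa$ returns $E\phi(\mathbf x,Y)$ to within $\kappa$, for a chosen function with $|\phi|\le1$ (Kearns, 1998). The *cost* of $Q$ such queries is $Q/\kappa^2$.

**Theorem 1.** *Assume Conditions 1–2, and let $s$ exceed a constant. Then $\mathrm{IP}_r$ can be implemented with $(s/\alpha)^Cp^r$ statistical queries of tolerance $(\alpha/s)^C$. It can also be implemented with $(s/\alpha)^C\log p$ observations and $(s/\alpha)^Cp^r\log p$ arithmetic operations, with failure probability at most $1/p$. Its output satisfies, simultaneously for all $f\in\mathcal F$,*

$$
\|\hat f-f\|\le(1+Cs^{-1/8})\min\{\rho(\delta,\eta),\,2\Delta/\theta\}+\alpha. \tag{5}
$$

By the triangle inequality, the second term in the minimum gives the oracle constant $\{1+O(s^{-1/8})\}4s/K_r$. For $r=1$ its leading term is $2s/\mathrm{var}(X_1^2)$. This quantifies the role of the assumption in FKLL that $\mathrm{var}(X_j^2)$ is bounded away from zero.

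The first term in the minimum is useful when the noise is substantial. If $\delta=\eta=0$, the error is at most $\alpha$, without any marginal signal condition. If only the mean is correct, the leading term of the squared bound is $\eta(s/K_r)^{1/2}$.

## 3 Limits of interaction screening

### 3.1 Responses that hide all interactions

Let $k=(r+1)s\le p$, let $S_1,\dots,S_s$ be disjoint sets of size $r+1$, and put

$$
f=s^{-1/2}\sum_{i=1}^sX_{S_i}. \tag{6}
$$

Then $f\in\mathcal F$ and $\|f\|=1$. We call the variables in $\mathcal A=\bigcup_iS_i$ active. All limits below are as $s\to\infty$, uniformly in $p$.

**Theorem 2.** *Assume Condition 1. Fix $\lambda\in[0,1]$ and $\sigma\ge0$, with $\sigma>0$ if $\lambda<1$. For all large $s$ there is a response $Y$, whose conditional law depends only on $\mathbf x_{\mathcal A}$, with the following properties.*

*(a) $Y$ is independent of $\mathbf x_U$ whenever $|U|\le r$.*

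*(b) $EY^4=O(1)$ and, relative to model (6),*

$$
\delta=\{\lambda+o(1)\}\theta/2,\qquad \eta=\{1-\lambda+o(1)\}\theta,\qquad \Delta\to\sigma .
$$

*If $\sigma=0$, then $\Delta=\{1+o(1)\}\theta/2$.*

*(c) The conditional density of $Y$ given $\mathbf x$ is at most $s/2$ and vanishes outside $[-2\log s,2\log s]$.*

The parameter $\lambda$ divides the perturbation between the mean and the variance. For every $\lambda$,

$$
\rho(\delta,\eta)\to\lambda/2+(\lambda^2/4+1-\lambda)^{1/2}=1=\|f\|. \tag{7}
$$

So these responses lie exactly where (5) stops improving on the estimate $\hat f=0$. At $\lambda=0$ the mean is correct up to $o(\theta)$; we do not claim $\delta=0$. The independence in part (a), however, is exact.

### 3.2 Lower bounds for screening and statistical queries

A *stepwise screen of order $r$* starts with an empty list of variables. At each step it assigns a utility to every ordered tuple of between one and $r$ unselected variables, and appends a maximizer. The utility may be any function of the step number, the response vector, the data columns already selected, and the columns in the tuple. It does not use the indices of the columns. Ties are broken by independent continuous labels attached to the columns. The final estimate is a function of the selected covariates only.

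For $r=1$, this class includes SIS, distance correlation screening (Li, Zhong and Zhu, 2012), IP, and the iterative and conditional extensions suggested by FKLL, when each retains a prescribed number of variables per round.

**Theorem 3.** *Take any response from Theorem 2 and permute the $p$ covariates uniformly at random.*

*(a) For every sample size, a stepwise screen of order $r$ with $q$ steps selects an active variable with probability at most $\exp\{krq/(p-k)\}-1$. If it selects none, then $\|\hat f-f\|\ge1$.*

*(b) For every algorithm making $Q\ge1$ adaptive statistical queries of tolerance $\kappa\le1$, there are valid answers under which*

$$
P\big(\|\hat f-f\|^2\le1-1/s\big)\le 3s(\log s)\,\frac{Q}{\kappa^2}\Big(\frac kp\Big)^{r+1}.
$$

Multiplying $f$ and $Y$ by a fixed constant ensures Condition 2 and changes none of the ratios below. Theorems 2–3 and (7) therefore give the following conclusion.

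**Corollary 1.** *Assume Condition 1 and let $s\to\infty$, $\alpha\to0$. Consider stepwise screens of order $r$ with $o(p/s)$ steps, or statistical query algorithms of cost $o\{p^{r+1}/(s^{r+2}\log s)\}$. Their oracle constant at accuracy $\alpha$ is at least $\{1-o(1)\}4s/K_r$. Moreover, for each $(\lambda,\sigma)$ in Theorem 2 and some placement of the active variables, their error $\|\hat f-f\|$ is at least $\{1-o(1)\}\rho(\delta,\eta)$ with probability tending to one.*

When $p$ exceeds a sufficiently large power of $s/\alpha$, $\mathrm{IP}_r$ meets this query budget. Both terms of (5) are then optimal, including their constants. For Gaussian covariates, and $p$ growing faster than every power of $s/\alpha$, the best oracle constant of a statistical query algorithm of cost $p^a$ is as follows.

| Cost exponent | Best oracle constant, up to $1+o(1)$ |
|---|---|
| $1<a<2$ | $s$ |
| $2<a<3$, if $d\ge3$ | $2s/9$ |
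| $r<a<r+1$, if $d\ge r+1$ | $4s/(3^{r+1}-2^{r+1}-1)$ |
| $a>d$ | $1$ |

In the pairwise model, every cost exponent strictly between one and two thus gives the same leading constant as iterated IP.

### 3.3 A reduction from noisy parity

For the heteroscedastic term we can go beyond these two classes. In *noisy parity of order $r+1$*, one observes independent pairs $(\mathbf z,\ell)$, where $\mathbf z$ is uniform on $\{\pm1\}^p$, $\ell\in\{\pm1\}$, and $E(\ell\mid\mathbf z)=\frac12\prod_{j\in S}z_j$. The task is to find the set $S$, which has size $r+1$. We count arithmetic operations and draws from specified univariate distributions at unit cost.

**Theorem 4.** *Assume Condition 1. Fix $\epsilon\in(0,1)$, let $s$ be sufficiently large, and let $p\ge s^2$. Suppose that an algorithm uses $n$ observations and time $\mathcal T$. Suppose that, for every $f\in\mathcal F$ and every response satisfying Condition 2, it returns with probability at least $2/3$ some $\hat f\in\mathcal F$ with*

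$$
\|\hat f-f\|\le(1-\epsilon)(\eta/\theta)^{1/2}+s\delta+1/s. \tag{8}
$$

*Then from $n$ noisy parity observations one can compute, in time $O(\mathcal T+np)$, a list of at most $s$ sets that contains $S$ with probability at least $\epsilon/3$.*

Repeating this and checking the listed sets on fresh observations solves the parity problem. For $r=1$ that problem is a form of the light bulb problem. It has subquadratic algorithms (Valiant, 2015) but, to our knowledge, no nearly linear one.

## 4 Discussion

For the covariates considered here, the conclusion that screening loses nothing is tied to an exact model with homoscedastic errors. Within the classes of Corollary 1, screening multiplies the squared misspecification by a factor of order $s$ in the worst case, and the heteroscedasticity by a factor of order $\sqrt s$. This does not conflict with the theorems of FKLL, whose assumptions exclude our responses.

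Independence of the covariates matters for the success of marginal screening. In (3), regard $\sqrt s\,\mathbf u/|\mathbf u|$ and $\sqrt s\,\mathbf v/|\mathbf v|$ as the observed covariates. They are uncorrelated and sub-Gaussian, and the interaction model holds exactly. Yet the response is still independent of each covariate.

We have not optimized the power of $s/\alpha$ in the sample size, or treated skewed covariates. Also, a statistical query bound is not a bound on the running time of every algorithm. Theorem 4 addresses general algorithms only for the heteroscedastic term, and a corresponding reduction for misspecification of the mean remains open.

## Appendix A: Proofs of Proposition 1 and Theorems 1–4

Two standard facts used below are stated in Appendix B.

### A.1. Proof of Proposition 1

We may assume $\|g\|=1$. The $H_U$ are centered and orthogonal, with $\|H_U\|^2=\nu^{|U|}$. Hence $EH=0$ and $\|H\|=1$.

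Since $H$ is even in each coordinate, products $X_SX_{S'}$ with $S\ne S'$ contribute to neither $E(Hg^2)$ nor $E(H^2g^2)$. Also $E(H_UX_S^2)=\nu^{|U|}1\{U\subset S\}$. This gives $E(Hg^2)=t$.

Next, $I_U^2\ge\sum_{S\supset U}\gamma_S^4$, and each $S\setminus T$ has at least $r+1$ elements. By the Cauchy–Schwarz inequality,

$$
t^2\ge K_r\sum_S\gamma_S^4\ge K_r/s=\theta^2 .
$$

Finally, let $H^S$ be the part of $H$ formed by the sets $U$ that meet $S$. Then $H-H^S$ is independent of $X_S$, so Lemma 1 gives

$$
\|HX_S\|\le1+\|H^S\|_4\|X_S\|_4\le1+C\|H^S\|.
$$

Since $I_{\{j\}}\le t/\sqrt\nu$ for $j\notin T$,

$$
\sum_S\gamma_S^2\|H^S\|^2\le t^{-2}\sum_U\nu^{|U|}I_U^2\sum_{j\in U}I_{\{j\}}\le rt/\sqrt\nu .
$$

Applying Minkowski's inequality to $\|Hg\|^2=\sum_S\gamma_S^2\|HX_S\|^2$ completes the proof. ∎

### A.2. Proof of Theorem 1

Write $\psi_M(y)=\min(y^2,M^2)$. The constants $C$ below do not depend on the small constant $c\le 1$ in the definition of $\tau$. We take $s$ large enough that $\theta\le1$.

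**Step 1: cost.** A set that passes the threshold has a population value larger than $\tau$ in magnitude. By Bessel's inequality, each round admits at most $C\tau^{-2}$ sets $S$, and at most $C\tau^{-6}$ sets $U$ for each $M$. Hence $|T|$ remains polynomial in $1/\tau$, and the procedure estimates $p^r\mathrm{poly}(1/\tau)$ expectations.

Coefficient accuracy $\tau(|T|+1)^{-d/2}$ suffices for $\tilde f$. Every function whose mean is needed has second moment at most $C\tau^{-4}$, so clipping it at level $B$ changes its mean by at most $C\tau^{-4}/B$. With $B$ polynomial in $1/\tau$, each mean is obtained from one bounded query of inverse polynomial tolerance. Using fresh observations for each batch of queries, Hoeffding's inequality and a union bound give the stated sample size and time.

**Step 2: a round that finds nothing.** Fix $f\in\mathcal F$. It involves at most $ds$ variables, so in some round none of them is added. Let $T$, $\tilde f$ and $R$ refer to that round. Decompose

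$$
f=P_Tf+g_0+g,
$$

where $g_0$ collects the terms with $1\le|S\setminus T|\le r$, and $g$ those with $|S\setminus T|>r$. Each monomial of $g_0$ satisfies $|E(YX_S)|\le3\tau$.

Let $P'$ project onto the span of the range of $P_T$ and the monomials of $g_0$. Then $w=\tilde f-P'Y$ has norm at most $\tau_1=4\tau\sqrt s$, and

$$
R=g+e-\pi,\qquad \pi=P'e+w .
$$

Put $h=E(e\mid\mathbf x)$, $\delta'=\delta+\tau_1$ and $\Delta'=\Delta+\tau_1$. Since $P'e=P'h$ and $g_0=(P'-P_T)(Y-h)$,

$$
\max\{\|\pi\|,\|h-\pi\|,\|g_0\|\}\le\delta',\qquad \|e-\pi\|\le\Delta'. \tag{A.1}
$$

Steps 3 and 4 bound $G=\|g\|$, which we may assume is positive. Take $H$ and $t$ from Proposition 1. No set $U$ occurring in $H$ passed the threshold, and $\sum_UI_U\le2^d$. Thus, for every $M$ in the grid,

$$
|E\{H\psi_M(R)\}|\le3\cdot2^d\tau/t\le C\tau\sqrt s. \tag{A.2}
$$

Lemma 1 and Condition 2 also give $\|H\|_4\le C$ and $\|R\|_4\le C$.

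**Step 3: the bound in terms of $\delta$ and $\eta$.** Choose $M\ge1/\tau$ in the grid. Since $0\le R^2-\psi_M(R)\le|R|^3/M$, inequality (A.2) gives $|E(HR^2)|\le C\tau\sqrt s$. On the other hand,

$$
E(HR^2)=tG^2+2E\{Hg(h-\pi)\}+E\{H\,E(e^2\mid\mathbf x)\}-2E(Hh\pi)+E(H\pi^2).
$$

The third term is at most $\eta$ in magnitude, because $EH=0$ and $\|H\|=1$. The last two are at most $C\delta'^2$ in magnitude, by Hölder's inequality and Lemma 1.

Bound the second term by (4) and (A.1), and multiply the resulting inequality by $\theta/t\le1$. Since $\theta/\sqrt t\le\sqrt\theta$, we obtain

$$
\theta G^2\le2(1+C\sqrt\theta)G\delta'+\eta+C\delta'^2+C\tau\sqrt s .
$$

Solving this quadratic inequality gives

$$
G\le(1+C\sqrt\theta)\rho(\delta',\eta)+C\delta'/\sqrt\theta+C(\tau s)^{1/2}.
$$

Now $\delta'\le\theta\rho(\delta',\eta)/2$ and $\rho(\delta',\eta)\le\rho(\delta,\eta)+2\tau_1/\theta$. As $\tau s=c\alpha^2$, taking $c$ small yields

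$$
G\le(1+Cs^{-1/4})\rho(\delta,\eta)+\alpha/2. \tag{A.3}
$$

**Step 4: the bound in terms of $\Delta$.** We claim that

$$
G\le(1+Cs^{-1/8})\,2\Delta/\theta+\alpha/2. \tag{A.4}
$$

For small $c$ this is immediate unless $G>\max(2\Delta'/\theta,\alpha/2)$, which we now assume. Then $G\le\|R\|+\Delta'$ implies $G\le2\|R\|\le C$. So the grid contains some $M\in[s^{1/4}G,2s^{1/4}G]$.

For real $a$ and $b$,

$$
|\psi_M(a+b)-\psi_M(a)|\le2|ab|+\min(b^2,4M^2)\le2|ab|+(2M)^{1/2}|b|^{3/2}.
$$

Apply this with $a=g$ and $b=e-\pi$. Hölder's inequality and $\Delta'<\theta G/2$ give

$$
|E[H\{\psi_M(R)-\psi_M(g)\}]|\le2\|Hg\|\Delta'+CM^{1/2}\Delta'^{3/2}\le2G\Delta'(1+C\sqrt t+Cs^{-1/8}).
$$

Also, by Lemma 1,

$$
|E[H\{g^2-\psi_M(g)\}]|\le\|g^6\|/M^4\le CG^2/s .
$$

Combine these bounds with (A.2) and $E(Hg^2)=tG^2$, and multiply by $\theta/t$. The result is

$$
\theta G^2\le2(1+Cs^{-1/8})G\Delta'+CG^2/s+C\tau\sqrt s .
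$$

Dividing by $\theta G$ and using $G>\alpha/2$ proves (A.4), for large $s$ and small $c$.

**Step 5: selection.** Now let $T$ and $\tilde f$ denote their final values. The set $T$ only grows, so $\|f-P_Tf\|\le G+\delta'$. Moreover, $\|\tilde f-P_Tf\|\le\delta+\tau$.

The estimate $\hat f$ is a closest member of $\mathcal F$ to $\tilde f$, and $P_Tf\in\mathcal F$. Therefore $\|\hat f-P_Tf\|\le2(\delta+\tau)$, and

$$
\|\hat f-f\|\le G+3\delta+C\tau\sqrt s .
$$

Since $\delta\le(\theta/2)\min\{\rho(\delta,\eta),2\Delta/\theta\}$, inequalities (A.3) and (A.4) give (5). ∎

### A.3. Proof of Theorem 2

We first cancel the low-order part of the conditional variance of $f$. We then turn the resulting approximate independence into exact independence, at a cost of $o(\theta)$. Constants may now depend on $\lambda$ and $\sigma$. We write $O_*(a)$ for a variable whose $L_m$ norm is $O(a)$ for every finite $m$.

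**Step 1: cancelling the low-order variance.** Let $Z_i=X_{S_i}$, and let $\mathcal M$ be the $\sigma$-field generated by $(|X_j|)_{j\in\mathcal A}$. Then

$$
V=E(f^2\mid\mathcal M)=s^{-1}\sum_iZ_i^2=1+V_0+V_1,
$$

where

$$
V_0=s^{-1}\sum_i\sum_{\emptyset\ne U\subsetneq S_i}H_U,\qquad V_1=s^{-1}\sum_iH_{S_i}.
$$

We have $\|V_0\|=\theta$, and both $V_0$ and $V_1$ are $O_*(\theta)$. With $\xi$ an independent standard normal variable, define

$$
Y_0=Af+B\xi,\qquad A=1-\lambda V_0/2,\qquad B^2=\max\{\sigma^2-(1-\lambda)V_0,\ s^{-2}\}.
$$

The assumption on $(\lambda,\sigma)$ ensures that $B^2=\sigma^2-(1-\lambda)V_0+O_*(1/s)$.

Let $v^2=1+\sigma^2$. The conditional variance $\Gamma^2=A^2V+B^2$ of $Y_0$ given $\mathcal M$ satisfies

$$
\Gamma^2=v^2+V_1+O_*(1/s),\qquad \Gamma=v+V_1/(2v)+O_*(1/s). \tag{A.5}
$$

**Step 2: making the standardized response independent of $\mathcal M$.** Given $\mathcal M$, the signs $\varepsilon_i=\mathrm{sgn}(Z_i)$ are independent and uniform. Write

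$$
N=Y_0/\Gamma=\sum_ia_i\varepsilon_i+b\xi,\qquad a_i=\frac{A|Z_i|}{\Gamma\sqrt s},\qquad b=\frac B\Gamma .
$$

Since $\sum_ia_i^2+b^2=1$, we have $P(|N|>y\mid\mathcal M)\le2\exp(-y^2/2)$. The conditional characteristic function of $N$ is

$$
\Phi(u)=\exp(-b^2u^2/2)\prod_i\cos(a_iu).
$$

Let $\mathcal E\in\mathcal M$ be the event on which

$$
\max_i|Z_i|\le s^{0.01},\qquad \max\Big\{|V_0|,\ |V_1|,\ \Big|s^{-1}\sum_iZ_i^4-EZ_1^4\Big|\Big\}\le s^{-0.49},
$$

and

$$
J=\int_{(\log s)/(2v)\le|w|\le2s^2}\prod_i\cos^2(wZ_i/\sqrt s)\,dw\le s^{-6}.
$$

As $Z_1$ has a density and unit variance, $E\cos^2(wZ_1)\le\exp\{-c\min(w^2,1)\}$. Hence $EJ\le4s^2\exp(-c\log^2s)$. Markov's inequality, applied to $J$ and to high moments of the other variables, gives $P(\mathcal E^c)=O(s^{-2})$.

On $\mathcal E$ we have $A/\Gamma=1/v+O(s^{-0.49})$, $b\ge1/(2vs)$, and $\max_i|a_i|=O(s^{-0.49})$. With $c_1=EZ_1^4/v^4$, we also have

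$$
\sum_ia_i^4=c_1/s+O(s^{-1.49}),\qquad \sum_ia_i^6=O(s^{-1.98}).
$$

The expansion $\log\cos z=-z^2/2-z^4/12+O(z^6)$ therefore gives, for $|u|\le\log s$,

$$
\Phi(u)=\exp\{-u^2/2-c_1u^4/(12s)\}\,[1+O\{s^{-1.49}(1+u^6)\}].
$$

The integral of $|\Phi|$ over $\log s\le|u|\le s^2$ is $O(s^{-2})$. This follows from the Cauchy–Schwarz inequality, the substitution $w=uA/\Gamma$, and the bound on $J$. The integral over $|u|>s^2$ is also $O(s^{-2})$, because of the Gaussian factor.

By Fourier inversion, any two conditional densities of $N$ arising on $\mathcal E$ differ uniformly by $O(s^{-1.49})$. Each is uniformly within $O(1/s)$ of the standard normal density $\varphi$. Fix one of them, $p_*$, with distribution function $F_*$. The sub-Gaussian tail bound shows that all of them are within $O(s^{-1.49}\log s)$ of $p_*$ in total variation.

Conditionally on $\mathcal M$, couple $N$ maximally with a variable $N_1$ of density $p_*$, using only $\mathcal M$, $N$ and fresh randomness. Then $N_1$ is independent of $\mathcal M$, and $P(N_1\ne N)=O(s^{-1.48})$. Hölder's inequality yields

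$$
\|\Gamma(N-N_1)\|_{5/2}\le\|\Gamma(N-N_1)\|_{50}\,P(N_1\ne N)^{0.38}=o(\theta).
$$

Together with (A.5), this gives

$$
\big\|Y_0-vN_1\{1+V_1/(2v^2)\}\big\|_{5/2}=o(\theta). \tag{A.6}
$$

**Step 3: restoring the highest-order variance.** Taking $vN_1$ as the response would remove $V_1$ as well as $V_0$, and would lose the sharp constant. We restore $V_1$ so that the conditional law depends on it linearly.

Fix $\epsilon\in(0,1)$. Choose a bounded even function $\chi$ with $E\chi(X_1)=0$, with $\chi(X_1)$ close enough to $X_1^2-1$ in $L_4$ that

$$
W_0=\frac1{v^2s}\sum_i\prod_{j\in S_i}\chi(X_j)\quad\text{satisfies}\quad\|W_0-V_1/v^2\|_4\le\epsilon\theta .
$$

The choice can be made independently of $s$, because the difference is an average of $s$ i.i.d. centered variables.

Let $\Pi$ be the projection onto the components of order at most $r$ in Lemma 2, applied to the active covariates. Define

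$$
W_1=W_01\{|W_0|>s^{-1/4}\},\qquad W=W_0-W_1+\Pi W_1 .
$$

The variable $W$ is $\mathcal M$-measurable. Since $\Pi W_0=0$, we have $\Pi W=0$, and so

$$
E(W\mid\mathbf x_U)=0\qquad(|U|\le r). \tag{A.7}
$$

Conditioning on $r$ covariates affects at most $r$ of the bounded terms of $W_0$. Hoeffding's inequality thus gives $|E(W_1\mid\mathbf x_U)|\le C_\epsilon\exp(-c_\epsilon\sqrt s)$ uniformly for $|U|\le r$. The function $\Pi W_1$ is a signed sum of $O(s^r)$ such conditional expectations. Consequently $|W|\le2s^{-1/4}$ for large $s$, and $\|W-W_0\|_4=o(\theta)$.

Choose a smooth function $\zeta$, supported inside a compact interval $I$, with $\|\zeta(\xi)-\xi\|_4\le\epsilon$. Then $\|\zeta(N_1)-N_1\|_4\le\epsilon+o(1)$. Put

$$
F_W(y)=F_*(y)-W\zeta(y)\varphi(y)/2 .
$$

For large $s$, this is a continuous distribution function. It is strictly increasing on $I$ and agrees with $F_*$ outside the interior of $I$.

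Let $N_2=N_1$ if $N_1\notin I$. Otherwise, let $N_2\in I$ solve $F_W(N_2)=F_*(N_1)$. Given $\mathcal M$, the variable $N_2$ has distribution function $F_W$. When $N_1\in I$, the mean value theorem gives, for some $y^*$ between $N_1$ and $N_2$,

$$
N_2-N_1=\frac{W\zeta(N_2)\varphi(N_2)}{2p_*(y^*)}.
$$

Thus $|N_2-N_1|\le C_\epsilon s^{-1/4}$, and $N_2-N_1=W\{\zeta(N_1)+o(1)\}/2$ uniformly. Since $N_1$ is independent of $\mathcal M$, comparison with (A.6) gives

$$
\|vN_2-Y_0\|_{5/2}\le C\epsilon\theta+o(\theta).
$$

Let $\epsilon$ tend to zero slowly enough that this norm is $o(\theta)$ and $|N_2-N_1|\le1$.

Define $Y$ by clipping $vN_2$ to $[-\log s,\log s]$ and adding an independent variable uniform on $[-1/s,1/s]$. Then part (c) holds, $Y=O_*(1)$, and

$$
\|Y-Y_0\|_{5/2}=o(\theta). \tag{A.8}
$$

**Step 4: verification of parts (a) and (b).** For part (a) it suffices to consider $U\subset\mathcal A$. The variable $N_2$ is generated from $\mathcal M$, the signs $\varepsilon_i$, and independent randomness. If $|U|\le r$, then $U$ contains none of the sets $S_i$. The signs of $\mathbf x_U$ are therefore independent of $(\mathcal M,\varepsilon_1,\dots,\varepsilon_s)$.

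Hence $N_2$ has distribution function $F_W$ given both $\mathcal M$ and $\mathbf x_U$. By (A.7), its distribution function given $\mathbf x_U$ alone is $F_*$. This proves part (a).

For part (b), first consider $Y_0$. We have $E(Y_0\mid\mathbf x)-f=-\lambda V_0f/2$, and $\|V_0f\|^2=E(V_0^2V)=\{1+o(1)\}\theta^2$. Furthermore,

$$
E\{(Y_0-f)^2\mid\mathbf x\}=\lambda^2V_0^2f^2/4+B^2=\sigma^2-(1-\lambda)V_0+O_*(1/s).
$$

When $\sigma=0$ we have $\lambda=1$ and $B=1/s$. These formulas give the asserted values of $\delta$, $\eta$ and $\Delta$ for $Y_0$.

Replacing $Y_0$ by $Y$ changes $\delta$ and $\Delta$ by $o(\theta)$, by (A.8). It changes $\eta$ by at most

$$
\|(Y-f)^2-(Y_0-f)^2\|\le\|Y-Y_0\|_{5/2}\,\|Y+Y_0-2f\|_{10}=o(\theta).
$$

This completes the proof. ∎

### A.4. Proof of Theorem 3

**Part (a).** We may assume $rq\le p-k$, since otherwise the bound is trivial. Condition on $\mathcal A$. Suppose that the first selected tuple meeting $\mathcal A$ has active part $U$, so that $1\le|U|\le r$.

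Delete the columns in $\mathcal A\setminus U$ and run the screen again. It makes the same choices up to and including that step, because every chosen tuple remains available. In particular, it selects all of $U$.

For each fixed $U$ of this size, Theorem 2(a) shows that the columns of the reduced data set are i.i.d. and independent of the response vector. The set selected from them is therefore exchangeable, and it has at most $rq$ elements. It contains $U$ with probability at most $\{rq/(p-k)\}^{|U|}$. Summing over $U$ gives at most $\{1+rq/(p-k)\}^k-1$, which proves the probability bound.

A function of inactive covariates is orthogonal to $f$. This gives the second assertion.

**Part (b).** Let $P_0$ be the product of the laws of $\mathbf x$ and $Y$. It does not depend on the permutation. Let $L=dP/dP_0$. Theorem 2(c) gives

$$
E_0L^2=\int\frac{E\{p(y\mid\mathbf x)^2\}}{p(y)}\,dy\le2s\log s .
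$$

Apply Lemma 2 in $\mathbf x$, for fixed $y$, to $L$ and to a query $\phi$. We have $L_\emptyset=1$. The component $L_U$ vanishes if $U\not\subset\mathcal A$, and by Theorem 2(a) it also vanishes if $1\le|U|\le r$. Therefore

$$
(E\phi-E_0\phi)^2\le2s\log s\sum_{U\subset\mathcal A,\ |U|>r}E_0\phi_U^2 .
$$

A fixed set of size greater than $r$ lies in $\mathcal A$ with probability at most $(k/p)^{r+1}$. Since $E_0\phi^2\le1$, Markov's inequality shows that $|E\phi-E_0\phi|>\kappa$ with probability at most $2s(\log s)\kappa^{-2}(k/p)^{r+1}$.

Answer each query by $E_0\phi$ whenever this is valid, and by $E\phi$ otherwise. Condition on the algorithm's own randomness. The run in which all answers equal $E_0\phi$ has a fixed sequence of queries and a fixed output $f_0$. The actual run departs from it with probability at most $Q$ times the preceding bound.

If $f_0=0$, its error is one. Otherwise, let $\bar f_0=f_0/\|f_0\|$. Then

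$$
1-\|f_0-f\|^2\le\{E(\bar f_0f)\}^2\le\sum_{S\subset\mathcal A,\ |S|=r+1}\{E(\bar f_0X_S)\}^2 .
$$

By Bessel's inequality, the last sum has mean at most $(k/p)^{r+1}$. It is therefore at least $1/s$ with probability at most $s(k/p)^{r+1}$. Adding the two probabilities proves part (b). ∎

### A.5. Proof of Theorem 4

Let $D=r+1$ and $M=s^{1/(4D)}$, and let $\mu$ be the law of $X_1$. Define

$$
\chi_1(u)=u1\{|u|\le M\},\qquad \chi_2(u)=\chi_1(u)^2-E\chi_1(X_1)^2 .
$$

Both functions are centered under $\mu$, and $|\chi_a|\le M^a$.

**Step 1: one hidden term.** Given $(\mathbf z,\ell)$, choose $a$ uniformly from $\{1,2\}$. Draw the $X_j$ independently from $\{1+z_j\chi_a/M^a\}\,d\mu$. After averaging over $\mathbf z$, the vector $\mathbf x$ has law $\mu^p$ and is independent of $a$. Bayes' formula gives

$$
E(\ell\mid\mathbf x,a)=\tfrac12M^{-aD}\prod_{j\in S}\chi_a(X_j).
$$

If $a=1$, put $W=4M^D\ell$. If $a=2$, put $W=\pm\sqrt8\,M^D1\{\ell=1\}$, with an independent uniform sign. The law of $W$ given $\mathbf x$ depends only on $\mathbf x_S$, and

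$$
E(W\mid\mathbf x)=\prod_{j\in S}\chi_1(X_j),\qquad E(W^2\mid\mathbf x)=10M^{2D}+\prod_{j\in S}\chi_2(X_j). \tag{A.9}
$$

Generating $(\mathbf x,W)$ does not require knowledge of $S$.

**Step 2: the remaining terms.** After a random permutation of the coordinates, $S_1=S$ is uniformly distributed. Independently choose uniformly random disjoint sets $S_2,\dots,S_s$ of size $D$. They avoid $S_1$ with probability at least $1-D^2s/p=1-o(1)$. Condition on this event.

For each observation, let $W_1=W$. Generate $W_2,\dots,W_s$ conditionally independently given $\mathbf x$, using the same conditional law with $S_i$ in place of $S$. Put $Y=s^{-1/2}\sum_iW_i$, and let $f$ be as in (6). Each observation costs $O(p)$ operations.

All moments of $X_1$ are finite, so (A.9) gives $\|E(Y\mid\mathbf x)-f\|_4=O(s^{-2})$. Up to an additive constant,

$$
\mathrm{var}(Y\mid\mathbf x)=s^{-1}\sum_i\Big\{\prod_{j\in S_i}\chi_2(X_j)-\prod_{j\in S_i}\chi_1(X_j)^2\Big\}.
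$$

The terms in braces are independent and converge in $L_2$ to $H_{S_i}-X_{S_i}^2$, which has variance $K_r$. Hence $\delta=O(s^{-2})$ and $\eta=\{1+o(1)\}\theta$.

**Step 3: recovery.** Since $\|Y\|_4\le Cs^{1/4}$, multiplying $Y$ by $cs^{-1/4}$ ensures Condition 2. Run the algorithm and undo this scaling. With probability at least $2/3$, (8) gives

$$
\|\hat f-f\|\le1-\epsilon+o(1)\le1-\epsilon/2 .
$$

Each term of $f$ that is absent from $\hat f$ contributes $1/s$ to the squared error. So $\hat f$ then contains at least $3\epsilon s/4$ of the monomials $X_{S_i}$.

The sets $S_1,\dots,S_s$ are exchangeable, and the law of the data is symmetric in them. Therefore $\hat f$ contains $X_{S_1}$ with conditional probability at least $\epsilon/2$. Removing the conditioning leaves probability at least $\epsilon/3$ for large $s$. The nonconstant terms of $\hat f$ give the required list. ∎

## Appendix B: Two standard lemmas

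**Lemma 1.** *Let $\xi_j$ be i.i.d. and centered, with unit variance and a finite $m$th moment, where $m\ge2$. Every multilinear polynomial $P$ of degree at most $d$ in the $\xi_j$ satisfies $\|P\|_m\le C\|P\|$, where $C$ depends only on $m$, $d$ and $\|\xi_1\|_m$.*

**Proof.** Write $P-EP=\sum_j\xi_jP_j(\xi_1,\dots,\xi_{j-1})$, where each $P_j$ has degree at most $d-1$. The inequalities of Burkholder (1973) and Minkowski give $\|P-EP\|_m^2\le C\sum_j\|P_j\|_m^2$. Since $\mathrm{var}(P)=\sum_j\|P_j\|^2$, the claim follows by induction on $d$. ∎

We apply Lemma 1 with $\xi_j=X_j$ and with $\xi_j=(X_j^2-1)/\sqrt\nu$.

**Lemma 2** (Hoeffding decomposition; Efron and Stein, 1981). *Let $\phi$ be a square integrable function of independent variables, and put*

$$
\phi_U=\sum_{U'\subset U}(-1)^{|U\setminus U'|}E(\phi\mid\mathbf x_{U'}).
$$

*Then $\phi=\sum_U\phi_U$ and $E(\phi\mid\mathbf x_U)=\sum_{U'\subset U}\phi_{U'}$. The maps $\phi\mapsto\phi_U$ are mutually orthogonal projections. We call $|U|$ the order of $\phi_U$.*
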